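# Splitting Methods of Polylogarithmic Complexity for Regular Sums of Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that varying the proximal stepsize can make operator splitting exponentially faster. The setting is a sum of $n$ closed convex functions on a real Hilbert space, with a primal-dual solution. We assume a scale-invariant regularity condition with two constants $\gamma$ and $\beta$, which limits cancellation between the primal and dual halves of the Eckstein–Svaiter separator. A recursive splitting method then attains relative residual $\varepsilon$ with $\beta\log(2\beta)\,(\log(2/\varepsilon))^{O(\log 2\gamma)}$ evaluations of each resolvent. The condition requires no smoothness, strong convexity, error bound or commutativity. It holds for finite-dimensional separable and polyhedral problems, and for functions whose curvatures are within a constant factor of commuting quadratic forms. It also yields a polylogarithmic alternating direction method for uniformly convex nearest-neighbor energies with arbitrarily discontinuous coefficients, on planar grid domains without holes and on Lipschitz domains in any dimension. On regular problems, linear-span methods limited to $m$ distinct stepsizes can need $\Omega(\varepsilon^{-1/(8m)})$ evaluations, and no linear-span method avoids a linear dependence on $\beta$.

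## 1 Background and introduction

Our subject is the inclusion

$$0\in T_1(z)+\cdots+T_n(z),\qquad T_i=\partial f_i, \tag{1}$$

in which $f_1,\dots,f_n$ are closed proper convex functions on a real Hilbert space $\mathcal H$. A splitting method sees the problem only through the separate resolvents $(I+\lambda T_i)^{-1}$. Its task is to produce points $y_i\in T_i(x_i)$ for which the $x_i$ nearly agree and the $y_i$ nearly sum to zero.

The Douglas–Rachford method [12] and Spingarn's method [18] keep the stepsize $\lambda$ fixed. The projective framework of Eckstein and Svaiter [7] lets it change at every iteration, along with many other parameters. Their paper closes by asking whether this freedom can make splitting significantly faster. We take up that question in terms of worst-case complexity.

With a fixed stepsize, a relative residual $\varepsilon$ costs $O(\varepsilon^{-2})$ iterations, or $O(\varepsilon^{-1})$ after acceleration [11]. Under smoothness and strong convexity, the standard bound for a tuned stepsize grows with the square root of the condition number [8]. Several schemes converge with variable stepsizes [13, 1] or adapt a scaling online [23]. For general convex sums, however, no choice of stepsizes removes the polynomial dependence on accuracy or conditioning [22]. Some hypothesis is therefore necessary.

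Exponential gains are classical for commuting positive definite matrices, where a cycle of stepsizes makes the cost of the alternating direction method logarithmic in the condition number [14]. Birkhoff and Varga [4] showed how restrictive commutativity is for elliptic difference equations: it essentially forces a rectangular domain. Widlund [21] obtained rapid convergence for certain noncommuting two-dimensional problems with smooth coefficients. One can also precondition by a commuting model problem [9], but this uses operators other than the $T_i$.

For linear programs, Cole, Hertrich, Tao and Végh [6] give a first-order method whose cost is polynomial in the dimensions, the matrix norm and a circuit imbalance, and cubic in the logarithms of the remaining data and the accuracy. It fixes variables and rounds costs, and so depends on the explicit linear structure.

We identify one condition that covers both the commuting and the combinatorial situations, as well as nonlinear problems with neither structure. We call it $(\gamma,\beta)$-regularity (Definition 1). Theorem 6 shows that if (1) is solvable and $(\gamma,\beta)$-regular, and these constants are known, then

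$$\beta\,\log_2(2\beta)\,\big(\log_2(2/\varepsilon)\big)^{C\log_2(2\gamma)} \tag{2}$$

exact evaluations of each resolvent give relative residual $\varepsilon$. Here $C$ is an absolute constant.

The method uses the parallel resolvent step of [7], but replaces the projection by a recursion on intervals of stepsizes. Each interval corresponds to a subproblem of the proximal method of multipliers [17]. We solve this subproblem by a bounded number of calls on two intervals of about half the logarithmic length. Stabilizing a recursion by repeated inner calls is a familiar multilevel idea [2]. Here the levels are ranges of stepsizes, and there are no coarse spaces.

Section 2 introduces regularity. Section 3 proves the inequality that links an interval of stepsizes to its two halves, and Section 4 builds the algorithm on it. Section 5 verifies regularity for several classes of problems. Section 6 gives lower bounds, Section 7 lists what remains open, and an appendix proves an approximation lemma for grid domains.

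## 2 The two halves of the separator

Let $\mathcal X=\mathcal H^n$ and $f(x)=\sum_i f_i(x_i)$. Let $U=\{(z,\dots,z):z\in\mathcal H\}$ and $W=U^\perp$, and write $x_U$, $x_W$ for the orthogonal projections of $x$. Sections 2–4 use only that $f$ is closed, proper and convex and that $\mathcal X=U\oplus W$ is an orthogonal decomposition. They therefore apply to minimizing any such $f$ over any closed subspace $U$.

A *graph point* is a pair $(x,y)$ with $y\in\partial f(x)$. An *evaluation* finds the graph point satisfying $x+\lambda y=v$, for given $v\in\mathcal X$ and $\lambda>0$. For (1), this takes one resolvent of each $T_i$.

In this notation, the extended solution set of [7] is

$$S=\{z+w:\ z\in U,\ w\in W,\ w\in\partial f(z)\}.$$

The separator generated by a graph point is

$$\varphi(z+w)=\langle z-x,\,y-w\rangle=\langle z-x_U,\,y_U\rangle+\langle w-y_W,\,x_W\rangle. \tag{3}$$

Monotonicity makes $\varphi$ nonpositive on $S$. We measure accuracy by the norm of its gradient,

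$$\operatorname{res}(x,y)=\|y_U+x_W\|.$$

For (1), the square of this residual is $\frac1n\|\sum_i y_i\|^2+\sum_i\|x_i-\bar x\|^2$, where $\bar x$ is the mean of the $x_i$.

Monotonicity controls only the sum of the two terms in (3). To control them separately, we use the Fenchel–Young gap

$$E(x,y)=f(x)+f^*(y)-\langle x,y\rangle\ \ge 0,$$

which vanishes exactly at graph points. For $x,x'\in\operatorname{dom}f$ and $y,y'\in\operatorname{dom}f^*$, put $\Delta x=x'-x$ and $\Delta y=y'-y$. Direct expansion gives

$$\langle\Delta x,\Delta y\rangle=E(x',y)+E(x,y')-E(x,y)-E(x',y'). \tag{4}$$

Thus $\langle\Delta x,\Delta y\rangle\le E(x',y)+E(x,y')$. We ask for a weakened form of this bound on each of $U$ and $W$.

**Definition 1.** *Let $\gamma,\beta\ge1$. The function $f$ is $(\gamma,\beta)$-regular for $(U,W)$ if, for all such $x,x',y,y'$,*

$$\langle\Delta x_U,\Delta y_U\rangle\le E(x',y)+\gamma\big[E(x,y')+E(x,y)\big]+\beta\|\Delta x_W\|\,\|\Delta y_U\|, \tag{5}$$

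$$\langle\Delta x_W,\Delta y_W\rangle\le E(x,y')+\gamma\big[E(x',y)+E(x,y)\big]+\beta\|\Delta x_W\|\,\|\Delta y_U\|. \tag{6}$$

The constants are unchanged if $f$ is translated, multiplied by a positive number, or modified by a linear term. The definition is also self-dual: replacing $(f,U,W)$ by $(f^*,W,U)$ exchanges (5) and (6).

As an illustration, let $U$ be a line in the plane, and let $f$ be the indicator of a second line at angle $\vartheta\in(0,\pi/2]$ to it. The definition then reduces to $\beta\ge\cot\vartheta$. Regularity is thus an angle condition, related to linear regularity of sets [3]. The resolvent in this example does not depend on $\lambda$, so stepsizes cannot compensate for a small angle.

## 3 Windows of stepsizes

For $0<a\le t$, a *quadratic with window* $[a,t]$ is a function

$$Q(x)=\frac{1}{2t}\|x_U-c_U\|^2+\frac1{2a}\|x_W-c_W\|^2+\text{constant}.$$

Its *ratio* is $\kappa=t/a$. It determines the primal and dual objectives

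$$\Phi(x)=f(x)+Q(x),\qquad \Psi(y)=-f^*(y)+\min_\xi\{\langle y,\xi\rangle+Q(\xi)\}.$$

Completing the square shows that the *gap* of a pair $(x,y)$ is

$$\Phi(x)-\Psi(y)=E(x,y)+\frac t2\|g_U\|^2+\frac a2\|g_W\|^2,\qquad g=y+\nabla Q(x). \tag{7}$$

The gap vanishes when $x$ minimizes $\Phi$ and $y=-\nabla Q(x)$. Hence $\min\Phi=\max\Psi$. The *error* of a primal point $x$ is $\Phi(x)-\min\Phi$, and the error of a dual point $y$ is $\max\Psi-\Psi(y)$. Both are at most the gap of $(x,y)$.

Minimizing $-\Psi$ is a problem of the same type for $(f^*,W,U)$, with window $[1/t,1/a]$. It has the same ratio and the same gaps. An evaluation for $f^*$ with stepsize $1/\lambda$ is an evaluation for $f$ with stepsize $\lambda$. So any procedure that starts from a primal point has a counterpart that starts from a dual point.

Narrow windows can be treated by ordinary splitting steps.

**Lemma 2.**

1. *For $x^0\in\operatorname{dom}f$, the graph point with $x+ay=x^0-a\nabla Q(x^0)$ has gap at most $\kappa$ times the error of $x^0$.*
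2. *Let $\lambda=\sqrt{at}$. For a graph point $(x,y)$, put $b=\lambda g_U+ag_W$. Its gap is $\|b\|^2/(2a)$, and the graph point with $x^++\lambda y^+=x+\lambda y-b$ satisfies $\|b^+\|\le(1-\kappa^{-1/2})\|b\|$.*

*Proof.* In part 1, we have $g=(1/a-1/t)(x^0-x)_U\in\partial\Phi(x)$. Therefore

$$\Phi(x^0)-\Phi(x)\ge\langle g,x^0-x\rangle\ge a\|g\|^2,$$

while the gap is $t\|g\|^2/2$.

In part 2, the formula for the gap follows from (7). Put $\Delta x=x^+-x$ and $\Delta y=y^+-y$, so that $b=-\Delta x-\lambda\Delta y$. Since $\lambda/t=a/\lambda=\kappa^{-1/2}$,

$$b^+=b+\lambda\Delta y_U+\tfrac\lambda t\Delta x_U+a\Delta y_W+\Delta x_W=-(1-\kappa^{-1/2})(\Delta x_U+\lambda\Delta y_W).$$

Monotonicity gives $\|\Delta x_U+\lambda\Delta y_W\|^2\le\|\Delta x\|^2+\lambda^2\|\Delta y\|^2\le\|b\|^2$. □

Now suppose that $\kappa>\beta^2$, and set

$$a'=\sqrt{at}/\beta,\qquad t'=\beta\sqrt{at}.$$

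Then $a<a'\le t'<t$ and $t'=\beta^2a'$. For $z\in U$ and $w\in W$, let $r_w=c_W-aw$ and define

$$Q^z(x)=Q(x)+\frac12\Big(\frac1{t'}-\frac1t\Big)\|x_U-z\|^2,\qquad Q_w(x)=Q(x)-\frac12\Big(\frac1a-\frac1{a'}\Big)\|x_W-r_w\|^2. \tag{8}$$

These quadratics have windows $[a,t']$ and $[a',t]$, both of ratio $\beta\sqrt\kappa$. They describe a primal proximal step from $z$ and a dual proximal step from $w$, respectively. Because $Q_w\le Q\le Q^z$, the associated objectives satisfy

$$\Phi_w\le\Phi\le\Phi^z,\qquad \Psi_w\le\Psi\le\Psi^z. \tag{9}$$

Write $V(z)=\min\Phi^z$. The next result says that a short step toward the minimizer of the lower model $\Phi_w$ realizes a fixed fraction of the decrease that the model predicts. It is the only step in the convergence proof that uses regularity.

**Proposition 3.** *Assume (5), and let $\tau=1/(\gamma+4)$. Suppose that $(x,y)$ has gap at most $\delta$ for $Q^z$, and let $w=y_W$. Then for every $x'\in\operatorname{dom}f$,*

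$$V\big((1-\tau)z+\tau x'_U\big)\le(1-\tau)V(z)+\tau\,\Phi_w(x')+2\delta. \tag{10}$$

*Proof.* Put $e=E(x,y)$ and $g=y+\nabla Q^z(x)$. Then

$$e+\frac{t'}2\|g_U\|^2+\frac a2\|g_W\|^2\le\delta,\qquad x_W-r_w=ag_W. \tag{11}$$

Let $z^+=(1-\tau)z+\tau x'_U$, let $y'$ maximize $\Psi^{z^+}$, and put $\Delta x=x'-x$ and $\Delta y=y'-y$. Define

$$\xi_1=x-t'(g_U+\Delta y_U),\qquad \xi_2=x+\Delta x_U.$$

We bound $V(z^+)=\Psi^{z^+}(y')$ by using $\xi=(1-\tau)\xi_1+\tau\xi_2$ in the minimum that defines it. The function $Q^z(\xi)$ is jointly convex in $(z,\xi)$, and $(\xi_2)_U=x'_U$. Hence $Q^{z^+}(\xi)\le(1-\tau)Q^z(\xi_1)+\tau Q(\xi_2)$. Substituting $-f^*(y')=f(x)-\langle x,y'\rangle-E(x,y')$, we obtain

$$V(z^+)\le(1-\tau)B_1+\tau B_2-E(x,y'), \tag{12}$$

where

$$B_1=f(x)+\langle y',\xi_1-x\rangle+Q^z(\xi_1)=\Phi^z(x)-\frac{t'}2\|g_U+\Delta y_U\|^2,$$

$$B_2=f(x)+\langle y',\Delta x_U\rangle+Q(\xi_2).$$

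To estimate $B_2$, we use three identities:

$$\langle y',\Delta x_U\rangle=\langle y,\Delta x\rangle-\langle w,\Delta x_W\rangle+\langle\Delta x_U,\Delta y_U\rangle,$$

$$f(x)+\langle y,\Delta x\rangle+E(x',y)=f(x')+e,$$

$$Q(\xi_2)-\langle w,\Delta x_W\rangle=Q_w(x')-\frac1{2a'}\|x'_W-r_w\|^2+\frac a2\|g_W\|^2.$$

The last one comes from expanding the $W$-part of $Q$ about $r_w$, where its gradient is $-w$. Furthermore, (11) and $t'=\beta^2a'$ give

$$\beta\|\Delta x_W\|\|\Delta y_U\|\le\frac{\|\Delta x_W\|^2}{4a'}+t'\|\Delta y_U\|^2\le\frac{\|x'_W-r_w\|^2}{2a'}+\frac a2\|g_W\|^2+t'\|\Delta y_U\|^2 .$$

Combining these relations with (5) yields

$$B_2\le\Phi_w(x')+(\gamma+1)e+a\|g_W\|^2+\gamma E(x,y')+2t'\|g_U+\Delta y_U\|^2+2t'\|g_U\|^2 .$$

Insert this bound in (12). Since $\tau\gamma\le1$ and $2\tau\le(1-\tau)/2$, the terms in $E(x,y')$ and $\|g_U+\Delta y_U\|^2$ have nonpositive coefficients. By (11),

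$$\tau\big[(\gamma+1)e+a\|g_W\|^2+2t'\|g_U\|^2\big]\le\delta .$$

Finally, $\Phi^z(x)\le V(z)+\delta$, and (10) follows. □

## 4 A recursive splitting scheme

Fix the parameters

$$\tau=\frac1{\gamma+4},\qquad\theta=\frac\tau4,\qquad M=\Big\lceil\frac1\tau\ln\frac{16}{\tau^2}\Big\rceil .$$

The following procedure starts from a primal point. To start from a dual point, apply it to the dual problem as described in Section 3. To *refine* from a point means to call the procedure four times: first from that point, and then three times from the primal part of the preceding output.

**Algorithm 1.** *The input is a quadratic $Q$ of ratio $\kappa$ and a point $x^0\in\operatorname{dom}f$.*

1. *If $\kappa\le2\beta^2$, take the step of Lemma 2(1), followed by $\lceil\sqrt\kappa\,\ln(\kappa/\theta)\rceil$ steps of Lemma 2(2). Return the last graph point.*
2. *Otherwise, set $z_0=x^0_U$, and for $k=0,\dots,M$ do the following.*
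   - *(a) Obtain $(x_k,y_k)$ by refining for $Q^{z_k}$. Start from the primal point $x^0$ if $k=0$, and from the dual point $\hat y_{k-1}$ if $k>0$.*
   - *(b) Set $w_k=(y_k)_W$. Obtain $(\hat x_k,\hat y_k)$ by refining for $Q_{w_k}$, starting from the primal point $x_k$.*
   - *(c) Set $z_{k+1}=(1-\tau)z_k+\tau(\hat x_k)_U$.*

   *Return $(x_M,\hat y_M)$.*

The alternation of primal and dual starting points matters. It keeps the initial error of every inner problem within a factor $O(\gamma)$ of the outer initial error, however wide the window is. The number of inner calls is therefore independent of $\kappa$.

**Proposition 4.** *If $f$ is $(\gamma,\beta)$-regular, then Algorithm 1 returns a pair whose gap is at most $\theta$ times the error of its starting point.*

*Proof.* For $\kappa\le2\beta^2$, this follows from Lemma 2. Each level of recursion replaces $\kappa/\beta^2$ by its square root, so the depth is finite. We use induction on the depth, simultaneously for $(f,U,W)$ and $(f^*,W,U)$. By self-duality, it suffices to treat a primal start.

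Add a constant to $Q$ so that $\min\Phi=0$. Put

$$G=\Phi(x^0),\qquad V_k=V(z_k),\qquad m_k=\min\Phi_{w_k},\qquad\delta=2\theta^4G/\tau .$$

Then $m_k\le0\le V_k$ by (9), and $3\delta\le\tau G$. By the induction hypothesis, a refinement whose starting error is at most $2G/\tau$ ends with gap at most $\delta$. We show by induction on $k$ that every refinement has such a starting error, and that $V_k\le G$.

Since $\Phi^{z_0}(x^0)=G$, we have $V_0\le G$, and the first refinement starts with error at most $G$.

Suppose that $V_k\le G$ and that $(x_k,y_k)$ has gap at most $\delta$. Apply (10) with $x'$ equal to the minimizer of $\Phi_{w_k}$. The left side is nonnegative, so

$$-m_k\le(V_k+2\delta)/\tau. \tag{13}$$

By (9), the starting error in step (b) is

$$\Phi_{w_k}(x_k)-m_k\le\Phi^{z_k}(x_k)-m_k\le G+\delta+\frac{G+2\delta}\tau\le\frac{2G}\tau .$$

Consequently $\Phi_{w_k}(\hat x_k)\le m_k+\delta\le\delta$ and $\Psi_{w_k}(\hat y_k)\ge m_k-\delta$. A second application of (10), now with $x'=\hat x_k$, gives

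$$V_{k+1}\le(1-\tau)V_k+3\delta\le G. \tag{14}$$

Again by (9), the starting error in the next step (a) is

$$V_{k+1}-\Psi^{z_{k+1}}(\hat y_k)\le G-\Psi_{w_k}(\hat y_k)\le G+\delta+\frac{G+2\delta}\tau\le\frac{2G}\tau .$$

This completes the induction on $k$.

From (14), $V_M\le e^{-\tau M}G+3\delta/\tau$. Using (9) and (13), we conclude that

$$\Phi(x_M)-\Psi(\hat y_M)\le V_M-m_M+2\delta\le\frac2\tau(V_M+2\delta)\le\frac{2e^{-\tau M}}\tau G+\frac{14\,\theta^4}{\tau^3}G .$$

Each of the last two terms is at most $\theta G/2$. □

**Lemma 5.** *For $\kappa\ge2$, Algorithm 1 makes*

$$O\Big(\beta\log(2\beta\gamma)\,(2\log_2\kappa)^{\log_2(8M+8)}\Big)$$

*evaluations, all with stepsizes in the window of $Q$.*

*Proof.* The depth $j$ is the least nonnegative integer for which $(\kappa/\beta^2)^{2^{-j}}\le2$, so $2^j\le2\log_2\kappa$. Each recursive call makes $8(M+1)$ further calls. Each terminal call makes $O(\beta\log(2\beta\gamma))$ evaluations, with stepsizes in its own window. The windows are nested. □

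To solve (1), we apply this procedure to a single wide window.

**Algorithm 2.** *The input is $p^0\in\mathcal X$ and $\varepsilon\in(0,\frac12]$. Put $\eta=\varepsilon/2$, and let $Q$ have window $[\eta,1/\eta]$ and center $c=p^0_U+\eta p^0_W$.*

1. *Find the graph point with $x+y=p^0$.*
2. *Call Algorithm 1 a total of $\lceil\log_2(1/\eta)\rceil$ times, each time from the latest primal point.*
3. *Take the step of Lemma 2(1) from the latest primal point, and return the resulting graph point.*

**Theorem 6.** *Let $f$ be $(\gamma,\beta)$-regular, let $p^*\in S$, and put $R=\|p^0-p^*\|$. Algorithm 2 returns a graph point $(x,y)$ satisfying*

$$\operatorname{res}(x,y)\le\varepsilon R,\qquad\|x_U+y_W-p^*\|\le2R .$$

*The number of evaluations is at most (2), with an absolute constant $C$. The stepsizes lie in $[\varepsilon/2,2/\varepsilon]$. All other operations are linear combinations and projections onto $U$, and the stepsizes and coefficients depend only on $\varepsilon$, $\gamma$ and $\beta$.*

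*Proof.* For a graph point, put $p=x_U+y_W$ and $r=y_U+x_W$. By (3), $\langle r,p-p^*\rangle\ge0$. For the present $Q$, the vector in Lemma 2(2) is $b=r+\eta(p-p^0)$.

In step 1 we have $r+(p-p^*)=p^0-p^*$. Hence $\|r\|\le R$ and $b=(1-\eta)r$, so the gap is at most $R^2/(2\eta)$.

Since $\theta<1/16$, step 2 multiplies this bound by at most $\eta^4$. Step 3 multiplies it by at most $\kappa=\eta^{-2}$. The final graph point therefore has $\|b\|\le\eta R$, and

$$\|r\|^2+\eta^2\|p-p^*\|^2\le\|r+\eta(p-p^*)\|^2=\|b+\eta(p^0-p^*)\|^2\le4\eta^2R^2 .$$

This proves both estimates.

The count follows from Lemma 5, since $\log_2(8M+8)=O(\log 2\gamma)$. The remaining factors are absorbed in the exponent because $\log_2(2/\varepsilon)\ge2$. Finally, the centers of the quadratics (8) are fixed linear combinations of $c_U$, $c_W$, $z$ and $w$, and no step uses a function value. □

An error bound, when there is one, enters only through its logarithm.

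**Corollary 7.** *Suppose also that, for some $H\ge1$, all graph points satisfy $\operatorname{dist}(x_U+y_W,S)\le H\operatorname{res}(x,y)$. Then each run of Algorithm 2 with $\varepsilon=1/(2H)$, restarted from $x_U+y_W$, at least halves the distance to $S$. A run uses at most $\beta\log_2(2\beta)(\log_2 4H)^{C\log_2(2\gamma)}$ evaluations.*

## 5 Special cases

### 5.1 Nonsmooth problems with an exchange property

**Proposition 8.** *Let $\beta\ge1$. Suppose that for all $x,x'\in\operatorname{dom}f$ there is $u\in U$ with*

$$f(x+u)+f(x'-u)\le f(x)+f(x'),\qquad\|\Delta x-u\|\le\beta\|\Delta x_W\|. \tag{15}$$

*Then $f$ is $(1,\beta)$-regular.*

*Proof.* For $v=u$ and for $v=\Delta x-u$, the first inequality implies $E(x+v,y)\le E(x,y)+E(x',y)$. By (4), it follows that $\langle v,\Delta y\rangle\le E(x',y)+E(x,y')$. Now apply the second inequality in

$$\langle\Delta x_U,\Delta y_U\rangle=\langle u,\Delta y\rangle+\langle\Delta x-u,\Delta y_U\rangle,$$

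$$\langle\Delta x_W,\Delta y_W\rangle=\langle\Delta x-u,\Delta y\rangle-\langle\Delta x-u,\Delta y_U\rangle. \qquad □$$

For these functions, the exponent in (2) is an absolute constant. The following examples use sign-conformal decompositions, a standard tool in proximity theory [10].

*Separable functions.* Let $f(x)=\sum_j\psi_j(x_j)$ on $\mathbb R^m$, and let $U$ be any subspace. Let $\bar\chi\ge1$ satisfy $\|Dw\|\le\bar\chi\|(Dw)_W\|$ for all $w\in W$ and all nonnegative diagonal matrices $D$. Such a constant exists, because the projections onto $DW$ along $U$ are uniformly bounded over positive diagonal $D$ [19, 20].

Let $e$ be the shortest vector in $\Delta x+U$ that lies coordinatewise between $0$ and $\Delta x$. By the optimality conditions, $e$ is the projection of some $w\in W$ onto that box, so $e=Dw$ with $D\ge0$ diagonal. Coordinatewise convexity shows that $u=\Delta x-e$ satisfies (15) with $\beta=\bar\chi$. This constant is independent of the functions $\psi_j$.

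*Polyhedral functions.* Let $f$ on $\mathbb R^m$ have epigraph $\{\xi:B\xi\le b\}$, and put $\Delta=(\Delta x,f(x')-f(x))$. Consider the cone of vectors $v=(d,s)$ for which each entry of $Bv$ and $d_W$ is zero or has the sign of the corresponding entry for $\Delta$. Only finitely many such cones exist, and we fix finitely many generators for each.

Write $\Delta$ as a nonnegative combination of generators. Let $\Delta^1$ collect the terms with $d_W=0$, and let $\Delta^2$ collect the others. Both points $(x,f(x))+\Delta^i$ lie in the epigraph, which gives the first part of (15) with $u$ the first component of $\Delta^1$. The $\ell^1$ norms of the $W$-components of the terms add up to $\|\Delta x_W\|_1$. This gives the second part, with $\beta$ depending only on $B$ and $U$.

### 5.2 Problems comparable to a quadratic form

Let $q$ be a bounded positive semidefinite quadratic form on $\mathcal X$. Consider the following property, for a constant $K\ge1$: for every $d\in\mathcal X$ and $\lambda>0$, there is $u\in U$ with

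$$q(u)+\frac1\lambda\|d-u\|^2\le K\Big[q(d)+\frac1\lambda\|d_W\|^2\Big]. \tag{16}$$

In interpolation theory, this is known as $K$-closedness [15]. It survives replacing $q$ by an equivalent form, which commutativity does not.

**Proposition 9.** *Suppose that $q$ satisfies (16), that $f$ is finite, and that for some $\Lambda\ge1$ and all $x,v$,*

$$q(v)\le f(x+v)+f(x-v)-2f(x)\le\Lambda q(v). \tag{17}$$

*Then $f$ is $(17K\Lambda,\,2\sqrt K)$-regular.*

*Proof.* Put $E_1=E(x,y)+E(x',y)$ and $E_2=E(x,y)+E(x,y')$. The lower bound in (17), applied at the midpoint of $x$ and $x'$, gives $q(\Delta x)\le4E_1$. The upper bound gives

$$0\le E(x+v,y')+E(x-v,y)\le E_2+\Lambda q(v)-\langle v,\Delta y\rangle .$$

Rescaling $v$ yields $\langle v,\Delta y\rangle^2\le4\Lambda E_2\,q(v)$ for all $v$.

For $\lambda>0$, set

$$X=4E_1+\|\Delta x_W\|^2/\lambda,\qquad Y=4\Lambda E_2+\lambda\|\Delta y_U\|^2,$$

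and choose $u$ by (16) with $d=\Delta x$. By the Cauchy–Schwarz inequality,

$$|\langle\Delta x_U,\Delta y_U\rangle|=|\langle u,\Delta y\rangle+\langle\Delta x-u,\Delta y_U\rangle|\le\sqrt{KXY}.$$

Also $|\langle\Delta x,\Delta y\rangle|\le\sqrt{XY}$. Hence the left sides of (5) and (6) are both at most $2\sqrt{KXY}$.

For (5), bound this quantity by $X/4+4KY$. For (6), bound it by $Y/(4\Lambda)+4K\Lambda X$. In each case, the infimum over $\lambda$ of the terms involving $\lambda$ is $2\sqrt K\|\Delta x_W\|\|\Delta y_U\|$. The remaining terms are $E_1+16K\Lambda E_2$ and $E_2+16K\Lambda E_1$, respectively. □

For a positive definite quadratic $f=q/2$ in finite dimension, (16) is also necessary for regularity. Indeed, Fenchel duality and (5) with $x=y=0$ give

$$\min_{u\in U}\Big\{\frac{q(u)}{2\gamma}+\frac{\|d_U-u\|^2}{2\beta^2\lambda}\Big\}=\max_{y'}\Big\{\langle d_U,y'_U\rangle-\gamma f^*(y')-\frac{\beta^2\lambda}2\|y'_U\|^2\Big\}\le\frac{q(d)}2+\frac{\|d_W\|^2}{2\lambda}.$$

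*Commuting forms.* In (1), let $q(d)=\sum_i\langle A_id_i,d_i\rangle$, where the $A_i$ are commuting bounded positive semidefinite operators. The spectral theorem decomposes $\mathcal H$ into orthogonal invariant subspaces $\mathcal H_1,\dots,\mathcal H_n$ such that $A_j\le A_i$ on $\mathcal H_i$ for all $j$. Take $u=(v,\dots,v)$, where $v$ has the same component in $\mathcal H_i$ as $d_i$. Then $q(u)\le nq(d)$ and $\|d-u\|^2\le(n+1)\|d_W\|^2$, so (16) holds with $K=n+1$.

Theorem 6 therefore applies whenever the curvature of each $f_i$ lies between $A_i$ and $\Lambda A_i$. The $A_i$ may be arbitrarily ill-conditioned, the Hessians of the $f_i$ need not commute, and the algorithm has no access to the $A_i$.

### 5.3 Alternating directions on irregular domains

Let $\Omega\subset\mathbb Z^n$ be finite, and let $\mathcal H$ consist of the real functions on $\mathbb Z^n$ that vanish outside $\Omega$. Write $\nabla_iv(p)=v(p+e_i)-v(p)$, and consider

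$$f_i(v)=\sum_p\psi_{i,p}\big(\nabla_iv(p)\big)-\langle b_i,v\rangle,\qquad1\le\psi_{i,p}''\le\Lambda, \tag{18}$$

where the sum is over the edges in direction $i$ that meet $\Omega$. The functions $\psi_{i,p}$ may vary arbitrarily from edge to edge. A resolvent of $\partial f_i$ decouples into one-dimensional problems along grid lines.

Call $\Omega$ *$c$-admissible* if, for every $p\notin\Omega$ and every integer $k\ge1$, there is a coordinate direction in which at least $ck^{n-1}$ grid lines meet $(p+[-k,k]^n)\setminus\Omega$ in a lattice point.

A planar set with connected complement is 1-admissible, since a path in the complement joins $p$ to the boundary of the square. By the exterior cone property, the grid points of a bounded Lipschitz domain form a $c$-admissible set, with $c>0$ independent of the mesh size.

**Lemma 10.** *If $\Omega$ is $c$-admissible, then $q(d)=\sum_i\|\nabla_id_i\|^2$ satisfies (16), with $K$ depending only on $n$ and $c$.*

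The proof is in Appendix A.

**Corollary 11.** *Let $\Omega$ be $c$-admissible and contained in a cube of side $D\ge2$. For the functions (18) and $\varepsilon\in(0,\frac12]$, restarted Algorithm 2 reduces the distance to $S$ by a factor $\varepsilon$ using at most $(\log_2 2D)^{C'}\log_2(1/\varepsilon)$ resolvents in each direction. The exponent $C'$ depends only on $n$, $c$ and $\Lambda$.*

*Proof.* Lemma 10 and Proposition 9 give regularity. The gradient of $f$ is $4\Lambda$-Lipschitz. By the one-dimensional Poincaré inequality, $f$ is strongly convex with a modulus $\mu$ satisfying $1/\mu=O(D^2)$. For the solution $z^*+w^*$ and any graph point,

$$\mu\|x_U-z^*\|\le\|(\nabla f(x_U))_U\|\le\|y_U\|+4\Lambda\|x_W\|,\qquad\|y_W-w^*\|\le4\Lambda\|x-z^*\| .$$

Thus Corollary 7 applies with $H=O(\Lambda^2D^2)$. □

## 6 Limits on acceleration

A *span method* starts from zero and evaluates each resolvent at a linear combination of earlier resolvent values. It outputs graph points whose $x_i$ lie in the span of those values. Its coefficients, stepsizes and order of evaluation are unrestricted, and may depend on the instance. With exact resolvents and a zero start, this class contains Algorithm 2, the Douglas–Rachford method and the whole family of [7].

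**Proposition 12.** *Let $n=2$ and $R=\operatorname{dist}(0,S)$. Let $N$ be the number of resolvents that a span method uses to attain $\operatorname{res}\le\varepsilon R$. The following hold in infinite dimension, with an absolute constant $c_0>0$.*

1. *For every sufficiently small $\varepsilon$, there is a $(1,\sqrt2)$-regular problem on which $N\ge c_0\ln^2(1/\varepsilon)$. On this problem, a method using at most $m$ distinct stepsizes needs $N\ge c_0\,\varepsilon^{-1/(8m)}$.*
2. *For every $\beta\ge3$, there is a $(1,\beta)$-regular problem on which $N\ge\frac\beta6\ln\frac2{\beta\varepsilon}$.*

*Proof.* We use a classical estimate from rational approximation. Let $\nu$ be the arcsine probability measure on $[0,1]$. Its potential $\int\ln|u-\zeta|\,d\nu(u)$ is at least $-\ln4$ for every complex $\zeta$, and equals $-\ln4+2\operatorname{arsinh}\sqrt v$ at $\zeta=-v<0$; see [16]. By Jensen's inequality, every monic polynomial $P$ of degree $N+l$ satisfies

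$$\Big\|\frac{P(u)}{\prod_{k=1}^N(u+v_k)}\Big\|_{L^2(\nu)}\ge4^{-l}\exp\Big(-2\sum_k\sqrt{v_k}\Big),\qquad v_k>0. \tag{19}$$

*Part 1.* For $\xi>0$, put $u=2/(\xi+1/\xi)$. Give $\xi$ the law that is invariant under $\xi\mapsto1/\xi$ and under which $u$ has law $\nu$. Let $J=\lfloor\frac12\log_4(1/\varepsilon)\rfloor-1$, and let $\mathcal H$ be the sum of $J$ copies of the corresponding $L^2$ space. On copy $j\in\{0,\dots,J-1\}$, define

$$T_1x=4^j(\xi x-2),\qquad T_2x=4^jx/\xi .$$

These are subdifferentials of integral functionals. Choosing pointwise the median of $0$, $\Delta x_1$ and $\Delta x_2$ verifies (15) with $\beta=\sqrt2$.

The solution equals $u$ on every copy, and $R\le4^J$. Graph points satisfy $y_1+y_2=4^j[\xi(x_1-u)+(x_2-u)/\xi]$. Thus $|\bar x-u|\le\frac12|y_1+y_2|+\frac12|x_1-x_2|$ pointwise, and $\|\bar x-u\|\le\operatorname{res}(x,y)$.

Let $\lambda_1,\dots,\lambda_N$ be the stepsizes used. Fix a copy $j$, and put $\mu_k=4^j\lambda_k$. The resolvents on this copy are

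$$v\mapsto\frac{v+2\mu_k}{1+\mu_k\xi},\qquad v\mapsto\frac v{1+\mu_k/\xi}.$$

By induction, $\bar x$ is a Laurent polynomial in $\xi$, with exponents between $-N$ and $N$, divided by

$$\prod_k(1+\mu_k\xi)(1+\mu_k/\xi)=\prod_k(1+\mu_k^2+2\mu_k/u).$$

Symmetrizing under $\xi\mapsto1/\xi$ does not increase the distance to $u$. It produces a polynomial in $u$ of degree at most $N$ divided by $\prod_k(u+v_k)$, where $v_k=2\mu_k/(1+\mu_k^2)$. Applying (19) with $l=1$ and using $4^{J+1}\varepsilon\le\sqrt\varepsilon$, we get

$$3\sum_k2^{-|j+\log_4\lambda_k|}\ \ge\ 2\sum_k\sqrt{v_k}\ \ge\ \tfrac12\ln(1/\varepsilon). \tag{20}$$

Summing over $j$ gives $9N\ge\frac J2\ln(1/\varepsilon)$, which is the first bound. If there are at most $m$ distinct stepsizes, then some $j$ has $|j+\log_4\lambda_k|\ge J/(2m)-1$ for all $k$. Since $2^J\ge\varepsilon^{-1/4}/4$, inequality (20) gives the second bound.

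*Part 2.* Put $b=\beta/3$ and $h=b\sqrt u$. On $L^2(\nu;\mathbb R^2)$, let $f_1$ and $f_2$ be the indicators of $\{v:v_1-hv_2=h\}$ and $\{v:v_2=0\}$. Pointwise, these are lines meeting at an angle whose sine is at least $(1+b^2)^{-1/2}$. So (15) holds with the zero vector and the constant $2\sqrt{1+b^2}\le\beta$. The solution is $(h,0)$, with zero multipliers, and $R=b$.

Let $\sigma=1/(1+h^2)$. The two resolvents send $(hP,P')$ to

$$\big(h(P-\sigma P''),\ P'+(1-\sigma)P''\big)\quad\text{and}\quad(hP,0),\qquad\text{where }P''=P-P'-1 .$$

Hence every vector in the span has the form $(hP,P')$, where $P$ and $P'$ are polynomials in $\sigma$ of degree at most $N$ and $P(0)=0$. The output $x_1$ has $P'=P-1$, so $\operatorname{res}\ge\|1-P\|/\sqrt2$. Now (19), with $l=0$ and $v_k=b^{-2}$, gives $\sqrt2\,\varepsilon b\ge e^{-2N/b}$. □

On the problems of part 1, Theorem 6 gives a fixed power of $\log(1/\varepsilon)$. Any span method with a bounded number of stepsizes needs a power of $1/\varepsilon$, even if it is tuned to the instance.

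## 7 Conclusions and future research

For regular convex problems, the stepsize freedom studied by Eckstein and Svaiter permits an exponential reduction in the number of resolvent evaluations. The gain extends to nonlinear, nonsmooth and noncommuting problems, and within span methods it cannot be obtained from a bounded number of stepsizes.

The result concerns complexity, and its constants are large. Even for $\gamma=1$, the parameters above give a power of $\log(1/\varepsilon)$ close to nine, whereas our lower bound has power two and the specialized method of [6] has power three. We make no claim of practical efficiency.

Three questions remain open here. Must the exponent grow with $\gamma$, or is there a bound polynomial in both $\gamma$ and $\log(1/\varepsilon)$? Can the projection update of [7] itself attain a polylogarithmic bound on all regular problems? Finally, our proof uses separate primal and dual objective values. Is there a comparable theorem for maximal monotone operators that are not subdifferentials?

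## A Proof of Lemma 10

*Proof.* We use a discrete version of Clément's quasi-interpolation [5]. The symbol $\lesssim$ hides constants depending only on $n$ and $c$, and cubes are taken in $\mathbb Z^n$. Let $\bar d$ be the mean of $d_1,\dots,d_n$. We construct $v\in\mathcal H$ such that $u=(v,\dots,v)$ satisfies (16).

If $\lambda\le1$, take $v=\bar d$, and use $\|\nabla_i\bar d\|^2\le2\|\nabla_id_i\|^2+8\|d_i-\bar d\|^2$.

Otherwise, put $k=\lceil\sqrt\lambda\rceil$. For $p\in k\mathbb Z^n$, let $R_p=p+[-2k,2k]^n$ and

$$\epsilon_p=\sum_i\Big(\|d_i-\bar d\|_{R_p}^2+k^2\|\nabla_id_i\|_{R_p}^2\Big),$$

where a subscript restricts the norm to the indicated set. The cubes have bounded overlap, so

$$\sum_p\epsilon_p\lesssim\|d_W\|^2+\lambda q(d). \tag{21}$$

Let $\Pi_i$ denote averaging along the lines of $R_p$ in direction $i$. The one-dimensional Poincaré inequality gives

$$\|(I-\Pi_i)\bar d\|_{R_p}\le\|\bar d-d_i\|_{R_p}+\|(I-\Pi_i)d_i\|_{R_p}\lesssim\sqrt{\epsilon_p}.$$

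The $\Pi_i$ are commuting orthogonal projections, and their product sends $\bar d$ to its mean $m_p$ over $R_p$. Hence $\|\bar d-m_p\|_{R_p}^2\lesssim\epsilon_p$.

Call $p$ *exposed* if $p+[-k,k]^n$ contains a point outside $\Omega$. In that case, admissibility provides a direction $i$ and a union $F$ of lines of $R_p$ in that direction, such that $|F|\ge ck^n$ and $d_i$ has a zero on each line. Thus $\|d_i\|_F^2\lesssim\epsilon_p$, and

$$|F|^{1/2}|m_p|\le\|m_p-\bar d\|_F+\|\bar d-d_i\|_F+\|d_i\|_F\lesssim\sqrt{\epsilon_p}.$$

Put $\alpha_p=0$ if $p$ is exposed, and $\alpha_p=m_p$ otherwise. In both cases, $\|\bar d-\alpha_p\|_{R_p}^2\lesssim\epsilon_p$.

The functions $\phi_p(\xi)=\prod_i(1-|\xi_i-p_i|/k)_+$ form a partition of unity. The function $v=\sum_p\alpha_p\phi_p$ vanishes outside $\Omega$, and

$$v(\xi)-\bar d(\xi)=\sum_p\big(\alpha_p-\bar d(\xi)\big)\phi_p(\xi),\qquad\nabla_iv(\xi)=\sum_p\big(\alpha_p-\bar d(\xi)\big)\nabla_i\phi_p(\xi).$$

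Both $\phi_p$ and $k\nabla_i\phi_p$ are supported in $R_p$ and bounded by one in absolute value. Therefore

$$\|v-\bar d\|^2+k^2\sum_i\|\nabla_iv\|^2\lesssim\sum_p\epsilon_p .$$

Since $\|d-u\|^2=\|d_W\|^2+n\|v-\bar d\|^2$, dividing by $\lambda$ and using (21) proves (16). □
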